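# A Short Existence Proof for Economic Equilibrium Type Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of Naniewicz's existence theorem for economic equilibrium type problems in a reflexive Banach space. The theorem concerns convex data satisfying boundedness and nondegeneracy conditions, with positive, weakly continuous budget functions. Each consumer's demand is replaced by the set of bundles at least as good as every strictly affordable one, and the KKM lemma is applied once to the support functions of these sets. No pseudo-monotone operators, regularizations or approximate solutions are needed, and the local compactness hypothesis of the original theorem is dropped. The same argument yields Naniewicz's theorem on the Arrow–Debreu model with sublinear budget functions and a normal commodity cone.

**Keywords** Economic equilibrium · Variational inequalities · KKM lemma · Expenditure function

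**Mathematics Subject Classifications (2020)** 49J40 · 91B50 · 90C46

## 1 Introduction

This paper is concerned with finding $x\in\mathcal K$, $(\pi_j)\in(\mathcal K^*)^m$ and $(\alpha_j)\in\mathbb R_+^m$ such that

$$
\pi_j\in\partial f_j(\alpha_jx),\qquad \langle x,\pi_j\rangle+\phi_j(x)\ge0,\qquad \alpha_j\big(\langle x,\pi_j\rangle+\phi_j(x)\big)=0 \tag{1}
$$

for $j=1,\dots,m$, and

$$
-\sum_{j=1}^m\pi_j\in\partial f_0(x). \tag{2}
$$

Our standing assumptions are taken from Naniewicz [14]. The space $X$ is a real reflexive Banach space, $\mathcal K\subset X$ is a closed convex cone, possibly with empty interior, and

$$
\mathcal K^*=\{\tau\in X^*:\langle y,\tau\rangle\le0\ \ \forall y\in\mathcal K\}.
$$

The functions $f_0,\dots,f_m:X\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, with $\operatorname{Dom}f_0\subset\mathcal K$. For $j=1,\dots,m$ the conjugate $f_j^*$ satisfies $\operatorname{Dom}f_j^*\subset\mathcal K^*$, and $\phi_j$ maps $\mathcal K$ into $\mathbb R_+$. We write $f_j^\infty$ for the recession function, $\operatorname{ind}$ for the indicator function and $B(0,R)$ for a closed ball.

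In economic terms $x$ is a price, $-\pi_j$ is the bundle of consumer $j$, and $f_j^*$ and $\phi_j$ describe this consumer's disutility and budget. We prove the main theorem of [14] in the following slightly stronger form.

**Theorem 1** *Suppose that for $j=1,\dots,m$:*

- $(A_1)$ $0\in\operatorname{cl}(\operatorname{Dom}f_j^*)$;
- $(A_2)$ *there is $M_j>0$ such that $z\in\partial f_j^*(\tau)$ and $\langle z,\tau\rangle\le0$ imply $\|\tau\|\le M_j$;*
- $(A_5)$ *$\phi_j$ is weakly continuous on bounded subsets of $\mathcal K$;*
- $(A_6)$ *there is $M>0$ such that $y\in\mathcal K$ and $f_0(y)\le f_0(0)+\sum_i\phi_i(y)$ imply $\|y\|\le M$;*
- $(A_7)$ $\big(-\sum_{i=1}^m\partial f_i(0)\big)\cap\partial f_0(0)=\emptyset$;
- $(A_9)$ *$f_j^\infty(y)+\phi_j(y)>0$ for all $y\in\mathcal K$.*

*Then (1)–(2) has a solution with $x\neq0$.*

The hypotheses are numbered so that $(A_k)$ follows from $(H_k)$ of [14, Theorem 1], once a misprint in $(H_2)$ is corrected (see Remark 1). The index sets in the conclusion of that theorem are $J=\{j:\alpha_j>0\}$ and $J_0=\{j:\alpha_j=0\}$. We do not need the interiority condition in $(H_1)$, the local compactness of $\partial f_j(0)$ required by $(H_4)$, or the positive margins $\rho_j,\rho$ in $(H_2)$ and $(H_6)$.

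In the variational form of the Arrow–Debreu model [13, 14], the $\phi_j$ are convex, lower semicontinuous and positively homogeneous, and $f_0=\sum_j\phi_j$ on $\mathcal K$. We call this the *sublinear case* and put $\Delta^*=\{\tau\in X^*:\langle y,\tau\rangle\le f_0(y)\ \forall y\in\mathcal K\}$. Our method also gives [14, Theorem 2], without its hypotheses $(H_4)$ and $(H_7')$.

**Theorem 2** *In the sublinear case, let $\mathcal K^*$ be normal, that is, for some $\rho>0$,*

$$
\|\tau+\tau'\|\ge\rho(\|\tau\|+\|\tau'\|)\qquad\forall\tau,\tau'\in\mathcal K^*. \tag{3}
$$

*Suppose that for $j=1,\dots,m$ we have $(A_1)$ and:*

- $(B_3)$ *there is $\gamma>0$ such that $f_0(y)\ge\gamma\|y\|$ on $\mathcal K$;*
- $(B_8)$ *there is $C>0$ such that $\Delta^*\cap(-\mathcal K^*)\subset B(0,C)$;*
- $(B_9)$ *$f_j^\infty(y)+\phi_j(y)>0$ for all $y\in\mathcal K\setminus\{0\}$;*
- $(B_{10})$ $0\notin\partial f_j(0)$.

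*Then (1) has a solution such that $\|x\|=1$ and $-\sum_j\pi_j\in r\,\partial f_0(x)$ for some $r\in(0,1]$.*

The further application to multiobjective optimization in [14] is not considered here.

The only earlier proof of the main theorem known to us is that of [14], which develops the approach of [13]. It studies the demand mapping defined by (1). Since the pairing $\langle x,\pi\rangle$ is not jointly weakly continuous, it establishes pseudo-monotonicity of this mapping and invokes the theory of Browder and Hess [4]. It then passes to the limit twice, first in a Yosida approximation and then in a perturbed problem on $X\times\mathbb R$. The sublinear case takes several more approximations.

We avoid the demand mapping. The bundles at least as good as every strictly affordable one form a mapping whose graph is weakly closed for an immediate reason: its definition pairs the price only with fixed test bundles. The least cost of such a bundle at the current price is given by the explicit formula (10) below. These two facts are all that the KKM lemma requires.

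The ingredients are classical. Truncation of consumption sets goes back to Arrow and Debreu [1]. Comparison with strictly cheaper bundles is the idea of Debreu's quasi-equilibrium [5], and its stability under weak limits underlies Bewley's argument [3]. Up to sign, our support functions are the expenditure functions of McKenzie [12], in terms of which Dixit and Norman [6] write equilibrium conditions. Formula (10) is the familiar identity between expenditure and indirect utility [11, Section 3.E], adjusted for satiation.

The use of the KKM lemma in equilibrium theory is due to Gale [9]. For infinite dimensional excess demand theorems see [15, 16], and for a recent account of related results see [10]. In those theorems the continuity of excess demand is a hypothesis. Our Step 3 is the usual proof of Ky Fan's inequality, applied to support functions as in Aubin [2]. The contribution of this paper is the choice of the function to which that argument is applied.

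## 2 Preliminaries

We use the KKM lemma in Fan's form.

**KKM Lemma** [8, Lemma 1] *Let $Y$ be a nonempty subset of a Hausdorff topological vector space, and let $F(y)$, $y\in Y$, be compact subsets of that space. If $\operatorname{conv}\{y_1,\dots,y_n\}\subset\bigcup_iF(y_i)$ for every finite subset $\{y_1,\dots,y_n\}$ of $Y$, then $\bigcap_{y\in Y}F(y)\ne\emptyset$.*

We also use three standard facts of convex analysis (see [7, Chapter I]).

(a) $\tau\in\partial f_j(z)$ if and only if $z\in\partial f_j^*(\tau)$.

(b) If $P\subset X^*$ is nonempty, bounded, closed and convex, then $\sigma_P(y)=\max_{\pi\in P}\langle y,\pi\rangle$ is convex and continuous, and $\partial\sigma_P(x)=\{\pi\in P:\langle x,\pi\rangle=\sigma_P(x)\}$.

(c) If $g,h$ are proper convex lower semicontinuous functions on a Banach space and $h$ is finite and continuous at a point of $\operatorname{Dom}g$, then $\partial(g+h)=\partial g+\partial h$.

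In particular, if $\operatorname{Dom}g$ meets the interior of $B(0,R)$, then

$$
\partial\big(g+\operatorname{ind}_{B(0,R)}\big)(u)=\partial g(u)+N(u), \tag{4}
$$

where $N(u)$ is the normal cone to the ball at $u$. Every element of $N(u)$ has nonnegative pairing with $u$, and $N(u)=\{0\}$ when $\|u\|<R$.

For $y\in\mathcal K$, $y_0\in\operatorname{Dom}f_j$ and $\lambda>0$ we have

$$
f_j(y_0+\lambda y)=\sup_{\tau\in\mathcal K^*}\{\langle y_0+\lambda y,\tau\rangle-f_j^*(\tau)\}\le f_j(y_0).
$$

Since $f_j^\infty(y)=\lim_{\lambda\to\infty}\lambda^{-1}f_j(y_0+\lambda y)$, it follows that

$$
f_j^\infty\le0\quad\text{on }\mathcal K,\qquad j=1,\dots,m. \tag{5}
$$

Finally, we need the Kuhn–Tucker rule for one affine constraint. We include its usual proof.

**Lemma 1** *Let $g:X^*\to\mathbb R\cup\{+\infty\}$ be proper and convex. Let $b(\tau)=\langle x,\tau\rangle+c$, with $x\in X$ and $c\in\mathbb R$, be positive at some point of $\operatorname{cl}(\operatorname{Dom}g)$. Suppose that $b(\pi)\ge0$, and that $g(\pi)\le g(\tau)$ whenever $b(\tau)>0$. Then there is $\alpha\ge0$ with $\alpha x\in\partial g(\pi)$ and $\alpha b(\pi)=0$.*

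*Proof* By continuity, $b(\tau_0)>0$ for some $\tau_0\in\operatorname{Dom}g$, so $g(\pi)$ is finite. The nonempty open convex set

$$
U=\{(s,t)\in\mathbb R^2:\ s<b(\tau),\ t>g(\tau)-g(\pi)\ \text{ for some }\tau\in\operatorname{Dom}g\}
$$

omits the origin. Hence $\lambda t\ge\alpha s$ on $U$ for some $(\alpha,\lambda)\ne(0,0)$. The form of $U$ gives $\alpha,\lambda\ge0$ and

$$
\lambda\big(g(\tau)-g(\pi)\big)\ge\alpha b(\tau)\qquad\forall\tau\in\operatorname{Dom}g .
$$

Taking $\tau=\tau_0$ excludes $\lambda=0$, so we may assume $\lambda=1$. Taking $\tau=\pi$ gives $\alpha b(\pi)=0$. The right-hand side therefore equals $\langle\alpha x,\tau-\pi\rangle$. $\square$

## 3 Existence Result for Bounded Data

**Proposition 1** *Let $D\subset X$ be bounded, closed and convex. Let $g_0$ on $X$ and $g_1,\dots,g_m$ on $X^*$ be proper, convex and lower semicontinuous, with $\operatorname{Dom}g_0\subset D$. For $j=1,\dots,m$ suppose that $T_j=\operatorname{cl}(\operatorname{Dom}g_j)$ is bounded and contains $0$, and that $\psi_j:D\to\mathbb R_+$ is weakly continuous. Put $b_j(x,\tau)=\langle x,\tau\rangle+\psi_j(x)$.*

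*Then there exist $x\in D$ and $\pi_j\in T_j$ such that*

$$
-\sum_{j=1}^m\pi_j\in\partial g_0(x),\qquad b_j(x,\pi_j)\ge0,\quad j=1,\dots,m. \tag{6}
$$

*Moreover, for each $j$ with $\psi_j(x)>0$ there is $\alpha_j\ge0$ such that*

$$
\alpha_jx\in\partial g_j(\pi_j),\qquad\alpha_jb_j(x,\pi_j)=0. \tag{7}
$$

*Proof* Compactness, closedness and semicontinuity refer here to the weak topologies. The sets $D$ and $T_j$ are compact, and the set $S_j\subset T_j$ of global minimizers of $g_j$ is nonempty, compact and convex. For $x\in D$ define

$$
P_j(x)=\{\pi\in T_j:\ g_j(\pi)\le g_j(\tau)\ \text{ for all }\tau\in X^*\text{ with }b_j(x,\tau)>0\}. \tag{8}
$$

This set is compact and convex, and it contains $S_j$. Put

$$
h_j(x,y)=\max_{\pi\in P_j(x)}\langle y,\pi\rangle,\qquad x\in D,\ y\in X. \tag{9}
$$

*Step 1. For fixed $y$, the function $h_j(\cdot,y)$ is upper semicontinuous.*

The graph of $P_j$ is

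$$
\bigcap_{\tau\in X^*}\big\{(x,\pi)\in D\times T_j:\ b_j(x,\tau)\le0\ \text{ or }\ g_j(\pi)\le g_j(\tau)\big\}.
$$

Each set in this intersection is a union of two closed sets, so the graph is compact. For $c\in\mathbb R$, the set $\{x\in D:h_j(x,y)\ge c\}$ is the projection of the closed part of the graph on which $\langle y,\pi\rangle\ge c$. It is therefore compact.

*Step 2. The function $x\mapsto h_j(x,x)$ is lower semicontinuous, because*

$$
h_j(x,x)=\max\{-\psi_j(x),\ \sigma_{S_j}(x)\}. \tag{10}
$$

To prove "$\ge$", minimize $g_j$ over the compact set $\{\tau\in T_j:b_j(x,\tau)\ge0\}$, which contains $0$. A minimizer $\pi$ belongs to $P_j(x)$, even if the minimum is $+\infty$, and satisfies $\langle x,\pi\rangle\ge-\psi_j(x)$. Also $S_j\subset P_j(x)$.

To prove "$\le$", let $\pi\in P_j(x)$ satisfy $\langle x,\pi\rangle>-\psi_j(x)$. Then $b_j(x,\cdot)$ is positive at $\pi\in T_j$, so Lemma 1 applies and its multiplier must be $0$. Thus $0\in\partial g_j(\pi)$, that is, $\pi\in S_j$.

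*Step 3. Application of the KKM lemma.*

Let $h=\sum_jh_j$. By Steps 1 and 2 the sets

$$
F(y)=\{x\in D:\ g_0(x)+h(x,x)\le g_0(y)+h(x,y)\},\qquad y\in\operatorname{Dom}g_0,
$$

are compact. If $x$ is a convex combination of $y_1,\dots,y_n\in\operatorname{Dom}g_0$, then the value of the convex function $g_0+h(x,\cdot)$ at $x$ is at most its value at some $y_i$. This means that $x\in F(y_i)$.

The KKM lemma gives a point $x$ common to all $F(y)$, and this point minimizes $g_0+h(x,\cdot)$ over $X$. By (b) and (c) there are $\pi_j\in P_j(x)$ with

$$
-\sum_j\pi_j\in\partial g_0(x),\qquad\langle x,\pi_j\rangle=h_j(x,x).
$$

Together with (10) this proves (6). If $\psi_j(x)>0$, then $b_j(x,\cdot)$ is positive at $0\in T_j$, and Lemma 1 gives (7). $\square$

## 4 Economic Equilibrium Type Problem

*Proof of Theorem 1* By (5) and $(A_9)$, every $\phi_j$ is positive on $\mathcal K$. Also $f_0(0)<+\infty$: otherwise $(A_6)$ would force $\mathcal K=\{0\}$, and $f_0$ would not be proper.

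Fix $R>\max\{M,M_1,\dots,M_m\}$ and apply Proposition 1 to

$$
D=\mathcal K\cap B(0,R),\qquad g_0=f_0+\operatorname{ind}_{B(0,R)},\qquad g_j=f_j^*+\operatorname{ind}_{B(0,R)},\qquad\psi_j=\phi_j .
$$

Its hypotheses hold by $(A_1)$ and $(A_5)$. We obtain $x\in\mathcal K$, $\pi_j\in\mathcal K^*$ and $\alpha_j\ge0$ satisfying (6) and (7) for all $j$. Formula (4) applies to each of $g_0,\dots,g_m$, and we use it to remove the truncations.

Testing the inclusion in (6) at $0$ gives

$$
f_0(x)\le f_0(0)-\sum_j\langle x,\pi_j\rangle\le f_0(0)+\sum_j\phi_j(x).
$$

Hence $\|x\|\le M<R$ by $(A_6)$. Thus $\partial g_0(x)=\partial f_0(x)$, and (2) holds.

By (7) and (4), $\alpha_jx=z+\nu$ with $z\in\partial f_j^*(\pi_j)$ and $\nu\in N(\pi_j)$. Then

$$
\langle z,\pi_j\rangle=\alpha_j\langle x,\pi_j\rangle-\langle\nu,\pi_j\rangle\le0 ,
$$

so $\|\pi_j\|\le M_j<R$ by $(A_2)$. Thus $\nu=0$, and (1) follows from (a), (6) and (7).

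Finally, if $x=0$, then $-\sum_j\pi_j$ would lie in the intersection that $(A_7)$ declares empty. $\square$

**Remark 1** Hypothesis $(H_2)$ of [14, Theorem 1] is to be read as the boundedness of

$$
\{\tau\in\mathcal K^*:\langle\partial f_j^*(\tau),\tau\rangle\cap(-\infty,\rho_j]\ne\emptyset\}
$$

for some $\rho_j>0$, which implies $(A_2)$. It is printed with "$=\emptyset$". The sign "$\ne$" appears in the corresponding hypothesis of Propositions 1, 3 and 4 of [14], and it is the one used in the proof of Proposition 5 there.

With "$=\emptyset$" the statement would be false. Take $X=\mathbb R$, $\mathcal K=\mathbb R_+$, $m=1$, $f_0=\operatorname{ind}_{\{0\}}$, $f_1=\operatorname{ind}_{[1,\infty)}$ and $\phi_1\equiv1$. Since $1\in\partial f_1^*(\tau)$ for every $\tau\le0$, the printed set is empty. All other hypotheses hold, but $\partial f_0(x)=\emptyset$ for $x\ne0$.

## 5 Economic Equilibrium Problem

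In the sublinear case the budget functions need not be weakly continuous. We therefore treat the incomes as additional coordinates.

*Proof of Theorem 2* Fix $R>C/\rho$, put $g_j=f_j^*+\operatorname{ind}_{B(0,R)}$, and let

$$
D=\Big\{(y,w)\in\mathcal K\times\mathbb R^m:\ \phi_j(y)\le w_j\ \text{ for all }j,\ \ \sum_jw_j=1\Big\}.
$$

This set is nonempty, closed and convex, and it is bounded by $(B_3)$. Its projection to $X$ is $\{y:f_0(y)\le1\}$.

Apply Proposition 1 in $X\times\mathbb R^m$ with $g_0=\operatorname{ind}_D$, with $\psi_j(y,w)=w_j$, and with the functions $(\tau,q)\mapsto g_j(\tau)+\operatorname{ind}_{\{0\}}(q)$ on $X^*\times\mathbb R^m$. It yields $(x,w)\in D$ and dual elements $(\pi_j,0)$ with $\pi_j\in\mathcal K^*$ and $\langle x,\pi_j\rangle+w_j\ge0$. Put $\pi=\sum_j\pi_j$ and $r=-\langle x,\pi\rangle$. Then $0\le r\le\sum_jw_j=1$.

The inclusion in (6) says that $-\langle y,\pi\rangle\le r$ whenever $f_0(y)\le1$. By homogeneity and $(B_3)$,

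$$
-\langle y,\pi\rangle\le rf_0(y)\qquad\forall y\in\mathcal K. \tag{11}
$$

In particular $-\pi\in\Delta^*\cap(-\mathcal K^*)$. By (3) and $(B_8)$ we get $\rho\|\pi_j\|\le\|\pi\|\le C$, so $\|\pi_j\|<R$. Consequently (7), (4) and (a) provide, for each $j$ with $w_j>0$, a number $\alpha_j\ge0$ such that

$$
\pi_j\in\partial f_j(\alpha_jx),\qquad\alpha_j\big(\langle x,\pi_j\rangle+w_j\big)=0. \tag{12}
$$

Choose $k$ with $w_k>0$. If $\pi_k=0$, then (12) gives $\alpha_k=0$ and $0\in\partial f_k(0)$, contrary to $(B_{10})$. Hence $\|\pi\|\ge\rho\|\pi_k\|>0$. Since (3) implies $\mathcal K^*\cap(-\mathcal K^*)=\{0\}$, we have $-\pi\notin\mathcal K^*$. By (11) this forces $r>0$.

Now (11) with $y=x$ gives

$$
1\le f_0(x)=\sum_j\phi_j(x)\le\sum_jw_j=1 .
$$

Thus $x\ne0$ and $w_j=\phi_j(x)$ for every $j$. These numbers are positive by (5) and $(B_9)$, so (12) holds for all $j$, and (1) follows. Moreover (11) is an equality at $y=x$, whence $-\pi\in r\,\partial f_0(x)$. By homogeneity, all these relations persist when $x$ and $\alpha_j$ are replaced by $x/\|x\|$ and $\alpha_j\|x\|$. $\square$

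## References

1. Arrow, K.J., Debreu, G.: Existence of an equilibrium for a competitive economy. Econometrica **22**, 265–290 (1954)
2. Aubin, J.-P.: Optima and Equilibria. Springer, Berlin (1993)
3. Bewley, T.F.: Existence of equilibria in economies with infinitely many commodities. J. Econ. Theory **4**, 514–540 (1972)
4. Browder, F.E., Hess, P.: Nonlinear mappings of monotone type in Banach spaces. J. Funct. Anal. **11**, 251–294 (1972)
5. Debreu, G.: New concepts and techniques for equilibrium analysis. Int. Econ. Rev. **3**, 257–273 (1962)
6. Dixit, A., Norman, V.: Theory of International Trade: A Dual, General Equilibrium Approach. Cambridge University Press, Cambridge (1980)
7. Ekeland, I., Temam, R.: Convex Analysis and Variational Problems. North-Holland, Amsterdam (1976)
8. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
9. Gale, D.: The law of supply and demand. Math. Scand. **3**, 155–169 (1955)
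10. Gourdel, P., Le Van, C., Pham, N.-S., Tran Viet, C.: Hartman–Stampacchia theorem, Gale–Nikaido–Debreu lemma, and Brouwer and Kakutani fixed-point theorems. arXiv:2604.05603 (2026)
11. Mas-Colell, A., Whinston, M.D., Green, J.R.: Microeconomic Theory. Oxford University Press, New York (1995)
12. McKenzie, L.: Demand theory without a utility index. Rev. Econ. Stud. **24**, 185–189 (1957)
13. Naniewicz, Z.: Pseudomonotonicity and economic equilibrium problem in reflexive Banach space. Math. Oper. Res. **32**, 436–466 (2007)
14. Naniewicz, Z.: On economic equilibrium type problems with applications. Set-Valued Var. Anal. **19** (2011)
15. Tarafdar, E., Mehta, G.: A generalized version of the Gale–Nikaido–Debreu theorem. Comment. Math. Univ. Carolin. **28**, 655–659 (1987)
16. Yannelis, N.C.: On a market equilibrium theorem with an infinite number of commodities. J. Math. Anal. Appl. **108**, 595–599 (1985)
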